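# Query Answering between Linear and Partial Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Query answering with base-covered constraints and queries is known to be decidable when a distinguished relation is a linear order, and also when it is an arbitrary partial order. We show that it is undecidable for natural classes in between: orders of width at most $w$, for every $w\ge2$, and semiorders. A fixed set of inclusion dependencies and a fixed base-covered conjunctive query suffice. We then find the exact boundary in five families of hereditary classes. These include all classes of width at most two, all classes of semiorders, and all proper subclasses of the partial orders that are closed under adding comparabilities. In these families the problem is undecidable if the incomparability graphs contain arbitrarily long induced paths, and is in 2EXPTIME otherwise. An example of width three shows that this criterion does not extend to all classes of bounded width.

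## 1 Introduction

In *query answering* (QA), we are given facts, constraints and a query, and must decide whether the query holds in every extension of the facts that obeys the constraints. The problem is decidable for guarded constraints, and more generally for the guarded negation fragment [Bárány et al., 2011]. These languages cannot say that a relation is an order, so such a requirement has to be built into the semantics.

Amarilli, Benedikt, Bourhis and Vanden Boom [2016; 2018] showed how to do this without losing decidability. A distinguished relation may be declared transitive if it is never used as a guard. It may be declared a linear order if, in addition, the constraints and query are *base-covered*: each comparison that they test is between arguments of an ordinary atom. Base-covered QA is therefore decidable over linear orders and over all partial orders.

Much ordered data lies between these extremes. Events from two sequential processes form a partial order of *width* at most two: no three events are pairwise incomparable. Measurements that can be ranked only when they differ by more than a fixed tolerance form a *semiorder*. We ask whether base-coveredness also gives decidability for such classes.

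We first recall what is known. For description logics with concrete domains, there are general decidability results for $\omega$-admissible domains, including finitely bounded homogeneous structures [Lutz and Miličić, 2007; Baader and Rydval, 2022; Borgwardt et al., 2024]. There are also results for the ordered integers [Labai et al., 2020]. In the other direction, an exact successor relation lets one simulate counters [Demri and D'Souza, 2007; Baader and Rydval, 2022]. Our signature has no such relation, and constraints cannot compare elements that share no ordinary fact.

For full first-order logic, Schmerl [1980] determined the finite posets $P$ for which the posets omitting $P$ have a decidable theory. That boundary differs from ours. For instance, interval orders have an undecidable theory, but decidable base-covered QA.

Our main contribution is a lower bound. Let $Z_n$ be the order on $\{0,\dots,n-1\}$ in which $i$ is below $j$ when $j\ge i+2$. We prove that base-covered QA is undecidable over **every hereditary class of bounded width that contains all the $Z_n$**, and likewise over every hereditary class of semiorders that contains them. The constraints can be fixed inclusion dependencies and the query a fixed conjunctive query. With guarded rules in place of inclusion dependencies, entailment over finite sets of facts is undecidable too.

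The proof stores a number as a position along a copy of $Z_n$. Different copies need not advance at the same speed, so positions do not determine numbers. We show that suitable parameters force all speeds to agree up to a constant factor. We then simulate register machines using comparisons that are reliable only up to that factor.

In five families of classes, listed in Theorem 3, we prove that the $Z_n$ are the only obstruction: a class that omits one of them has decidable base-covered QA. One family consists of the hereditary classes closed under adding comparabilities, other than the class of all posets. The upper bounds reduce to the linear-order theorem of Amarilli et al. They adapt graph decompositions due to Ding [1992], Korpelainen and Lozin [2011], and Lozin and Mayhill [2011]. To our knowledge, the lower bounds and the resulting classifications are new. We do not classify all classes of bounded width, and we show that a further obstruction appears at width three.

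| Class of orders | Base-covered QA | Reference |
|---|---|---|
| Linear orders | in 2EXPTIME | Amarilli et al. |
| Width at most $w$, for $w\ge2$ | **undecidable** | Corollary 1 |
| Semiorders | **undecidable** | Corollary 1 |
| Interval orders; dimension at most $d$ | in 2EXPTIME | Proposition 1 |
| All partial orders | in 2EXPTIME | Amarilli et al. |
| A class in one of the five families | **undecidable** if it contains every $Z_n$, otherwise in 2EXPTIME | Theorem 3 |

*Table 1: Summary of results. Each upper bound is for a fixed class and comes with coNP data complexity.*

## 2 Preliminaries

A signature consists of *base relations* and one binary *distinguished relation* $<$. Sets of facts $\mathcal F$ may be infinite, and $\mathrm{elems}(\mathcal F)$ is the set of elements occurring in them. Formulas contain no constants. Queries are Boolean conjunctive queries (CQs) or their unions (UCQs).

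**Orders.** Posets are strict, and suborders are induced. A poset *omits* $P$ if it has no suborder isomorphic to $P$. We write $A_n$ for the $n$-element antichain, $C_n$ for the $n$-element chain, and $P+P'$ for disjoint union with no comparabilities between the parts.

Incomparable elements are by definition distinct. An element is *isolated* if it is incomparable with all others. The *width* of a poset is the largest size of an antichain.

The graph $\mathrm{Inc}(P)$ joins the incomparable pairs of $P$. We call $P$ *connected* if this graph is connected. Every finite poset is the linear sum of the components of $\mathrm{Inc}(P)$: they can be listed so that each lies entirely below the next.

**Problems considered.** A *class* $\mathcal K$ is a nonempty family of finite posets that is closed under isomorphism and is *hereditary*, that is, closed under suborders. A *$\mathcal K$-order* is a poset, possibly infinite, whose finite suborders all belong to $\mathcal K$.

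For a finite set of facts $\mathcal F_0$, the problem $\mathsf{QA}_{\mathcal K}(\mathcal F_0,\Sigma,Q)$ asks whether $Q$ holds in every $\mathcal F\supseteq\mathcal F_0$ that satisfies $\Sigma$ and in which $(\mathrm{elems}(\mathcal F),<)$ is a $\mathcal K$-order. Its *finite version* considers only finite $\mathcal F$. The class is always fixed, and we make no computability assumption on it. For the class of chains, the problem is written $\mathsf{QAlin}$.

**Guarded logics.** A *base guard* for some variables is a base atom or an equality containing them all. The logic $\mathsf{BaseGNF}$ is built from atoms and equalities using $\wedge$, $\vee$, $\exists$, negation of sentences, and $\alpha\wedge\neg\psi$, where $\alpha$ is a base guard for the free variables of $\psi$.

In $\mathsf{BaseCovGNF}$, each order atom under an odd number of negations must also be conjoined with a base guard for its variables. A UCQ is *base-covered* if each order atom has a base guard in its own disjunct.

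We use the following theorem of Amarilli et al. [2016; 2018]: *for $\mathsf{BaseCovGNF}$ constraints and base-covered UCQs, $\mathsf{QAlin}$ is in 2EXPTIME, and in coNP when the constraints and query are fixed.* They prove the same bounds for a transitive relation. Adding $\neg\exists x\,(x<x)$ gives these bounds for all partial orders.

**Dependencies.** A TGD has the form $\forall\bar x\,(\varphi\to\exists\bar y\,\psi)$, where the body $\varphi$ and head $\psi$ are conjunctions of atoms. We omit universal quantifiers. A *covered guarded TGD* has a base atom in its body that contains all body variables. Such rules belong to the language $\mathsf{BaseCovFGTGD}$ of Amarilli et al., and are expressible in $\mathsf{BaseCovGNF}$.

A *base inclusion dependency* ($\mathsf{BaseID}$) is a TGD with one base atom as body, one atom as head, and no repeated variable in either atom.

We call $\mathsf{QA}_{\mathcal K}$ *strongly undecidable* if both of the following hold, with $\mathcal F_0$ as the only input:

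1. It is undecidable for some fixed finite set of $\mathsf{BaseID}$s and some fixed base-covered CQ.
2. It and its finite version are undecidable for some fixed finite set of covered guarded TGDs and some fixed atomic query over a base relation.

**Examples.**

- A finite poset is a *semiorder* if, for some real-valued $f$, we have $x<y$ iff $f(x)+1<f(y)$. Equivalently, it omits $C_2+C_2$ and $C_3+C_1$ [Scott and Suppes, 1958].
- A *refinement* of a poset adds comparabilities on the same elements. The class of posets of width at most $w$ is closed under refinement.
- The order $Z_n$ is a semiorder of width at most two, and $\mathrm{Inc}(Z_n)$ is a path.

The last example has a standard converse.

**Lemma 1.** *A poset $P$ contains $Z_n$ iff $\mathrm{Inc}(P)$ has an induced path on $n$ vertices.*

*Proof.* Let $v_0,\dots,v_{n-1}$ be an induced path. An element comparable with two incomparable elements is below both or above both. So, for $j\ge i+2$, the direction of the comparison between $v_i$ and $v_j$ is unchanged if we increase $j$ or decrease $i$ by one. All these comparisons therefore have the same direction, giving $Z_n$. The other implication is immediate. ∎

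## 3 Decidability results

We begin with the classes to which the linear-order theorem extends.

**Theorem 1.** *Let $\mathcal K$ omit some $Z_n$. Suppose that $\mathcal K$ has width at most two, or consists of semiorders, or has bounded width and omits some $C_k+C_k$. Then $\mathsf{QA}_{\mathcal K}$ for $\mathsf{BaseCovGNF}$ constraints and base-covered UCQs is in 2EXPTIME, with coNP data complexity.*

The proof represents each element by a bounded tuple from a linear order. This representation is familiar from computation over sets with atoms [Bojańczyk et al., 2014].

A *template* $U$ has a finite set $S$ of sorts, a dimension $e_s\ge0$ for each sort, and a quantifier-free order formula $\theta_{st}$ for each pair of sorts. For a linear order $\mathbb L$, the structure $U(\mathbb L)$ has elements $(s,\bar a)$ with $\bar a\in\mathbb L^{e_s}$, and
$$(s,\bar a)<(t,\bar b)\quad\text{iff}\quad \mathbb L\models\theta_{st}(\bar a,\bar b).$$
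We require $U(\mathbb Q)$ to be a poset. Its finite suborders form the *age* of $U$.

**Proposition 1.** *The bounds of Theorem 1 hold for every class that is a finite union of ages of templates.*

When elements are replaced by tuples, a guard for two elements becomes a guard for all their coordinates. This preserves coveredness and gives a reduction to $\mathsf{QAlin}$ (Appendix A). For example, interval orders come from the formula $\bigwedge_{i,j\le2}x_i<y_j$, and orders of dimension at most $d$ come from the product order on $d$-tuples.

**Tree representations.** For a finite alphabet $\Gamma$, put $T_0=\Gamma$ and $T_{d+1}=T_d^*$. A member of $T_d$ is an ordered tree whose labelled leaves have addresses in $\mathbb N^d$. The *type* of an ordered pair of distinct labelled leaves records their labels, the first coordinate at which their addresses differ, and which address is smaller there.

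A *decoder* $\delta$ is a set of types. The structure $\delta(t)$ consists of the labelled leaves of $t$, with $x<y$ iff the type of $(x,y)$ belongs to $\delta$. A set of posets is *shallow* if, for some fixed $d\ge1$, $\Gamma$ and $\delta$, each member is isomorphic to some $\delta(t)$ with $t\in T_d$. The case $d=1$ is the analogue of the letter graphs of Petkovšek [2002].

**Lemma 2.** *Every shallow class is a finite union of ages of templates.*

**Lemma 3.** *Every class satisfying the hypotheses of Theorem 1 is shallow.*

Both lemmas are proved in Appendix B. With Proposition 1, they give Theorem 1.

## 4 Undecidability results

A *periodic poset* $W$ has domain $\mathbb N\times\{1,\dots,r\}$ and satisfies
$$(t,i)<(t',i')\quad\text{iff}\quad(t+1,i)<(t'+1,i').$$
Its *blocks* are $B_t=\{t\}\times\{1,\dots,r\}$, and $W_n$ is the suborder on the first $n$ blocks. We call $W$ a *strip* if:

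- $B_t$ lies entirely below $B_{t'}$ whenever $t'\ge t+2$;
- no element of $B_{t+1}$ is below an element of $B_t$;
- $W_2$ is connected.

For $r=1$ there is exactly one strip, and it has $W_n=Z_n$.

**Theorem 2.** *Let $W$ be a strip. If $\mathcal K$ contains every $W_n$ but omits $W_n+A_k$ for some $n$ and $k$, then $\mathsf{QA}_{\mathcal K}$ is strongly undecidable.*

A class of width at most $w$ omits $Z_1+A_w$. A class omitting $C_k+C_1$ omits $Z_{2k}+A_1$. Hence:

**Corollary 1.** *Let $\mathcal K$ contain every $Z_n$. If it has bounded width or omits some $C_k+C_1$, then $\mathsf{QA}_{\mathcal K}$ is strongly undecidable. This applies to the posets of width at most $w$, for each $w\ge2$, and to the semiorders.*

We prove Theorem 2 in three steps.

**Unreliable comparisons.** A *counter program* has finitely many locations and finitely many counters over $\mathbb N$. Its instructions are reset to zero, increment, accept, reject, and a branch on $X<Y$ for distinct counters $X,Y$.

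Fix an integer $L\ge1$. In an *$L$-run*, resets and increments are exact, but a test of $a<b$ may answer
$$\text{“yes” whenever }a+1\le L(b+1),\qquad\text{“no” whenever }b+1\le L(a+1).$$
At least one answer is always allowed. Undecidability in the presence of errors is known in other forms, for timed and hybrid systems [Henzinger and Raskin, 2000] and for faulty counters [Hampson et al., 2015]. We need a simulation that is correct on every run.

**Lemma 4.** *For each $L$ and each deterministic register machine $M$, there are a counter program and computable initial counter values $\bar a(n)$ such that every maximal $L$-run from $\bar a(n)$ accepts, rejects or diverges exactly as $M$ does on input $n$.*

The program counts by repeated squaring. Each squaring has a constant-factor error, but the number of squarings remains recoverable (Appendix C).

**Rulers.** Fix a periodic poset $W$ and integers $k\ge0$ and $s\ge1$. Let $\bar h$ be a $k$-tuple in a poset $P$. A *window over $\bar h$* is an embedding $X:W_{s+1}\to P$ that, together with $\bar h$, embeds $W_{s+1}+A_k$ in $P$. Write $X[t]$ for $X(t,1)$. A window $X'$ *follows* $X$ if $X'(t,i)=X(t+1,i)$ for all $t<s$ and all $i$.

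Fix a window $O$ over $\bar h$ as the origin. Among windows over $\bar h$, we say that $X$ *holds $0$* if $X[0]$ equals or is incomparable with $O[0]$. A window *holds $a+1$* if it follows one that holds $a$. A window may hold several values.

The tuple $(W,k,s,L)$ is a *ruler for $\mathcal K$* if $W+A_k$ is a $\mathcal K$-order and the following hold in every $\mathcal K$-order, for all windows $O,X,Y$ over a common tuple:

- **(R1)** $X[0]<Y[0]$ or $Y[0]<X[s]$.
- **(R2)** Suppose that $X$ holds $a$ and $Y$ holds $b$. If $X[0]<Y[0]$, then $a+1\le L(b+1)$. If $Y[0]<X[s]$, then $b+1\le L(a+1)$.

Thus a test always has an answer witnessed by an order atom, and every such answer is allowed in an $L$-run.

**Proposition 2.** *If $\mathcal K$ has a ruler, then $\mathsf{QA}_{\mathcal K}$ is strongly undecidable.*

The reduction stores one window per counter in a single base fact, which covers the comparisons made by tests. Appendix D gives the constraints.

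**Rulers from strips.** The next lemma completes the proof of Theorem 2. Its parameters $\bar h$ use up all the room beside the strip. No element incomparable with them can then be incomparable with a long stretch of the strip, which prevents large shortcuts.

**Lemma 5.** *Under the hypotheses of Theorem 2, $\mathcal K$ has a ruler.*

*Proof.* Let $k$ be largest such that $W_n+A_k\in\mathcal K$ for all $n$. It exists by the hypotheses and heredity, and $W+A_k$ is a $\mathcal K$-order. Choose $\ell\ge1$ with $W_\ell+A_{k+1}\notin\mathcal K$, and put
$$s=\ell+3,\qquad L=(2rs+3)s.$$

Work in a $\mathcal K$-order with windows over $\bar h$. Call an element *free* if it is incomparable with every entry of $\bar h$. All elements of windows are free. We claim that
$$X[0]<y\quad\text{or}\quad y<X[s]\tag{1}$$
for every window $X$ and every free $y$. Indeed, $y$ must equal or be comparable with some $z$ in blocks $2,\dots,\ell+1$ of $X$. Otherwise these blocks, $\bar h$ and $y$ would form $W_\ell+A_{k+1}$. Since $X[0]<z<X[s]$, we obtain (1). This proves (R1).

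Suppose that $X$ holds $a$. The windows witnessing this combine into a map on $W_{a+s+1}$ that is an embedding on any $s+1$ consecutive blocks. It is an embedding everywhere: each difference larger than $s$ is a sum of twos and threes, so transitivity orders the remaining pairs of blocks. Let $x_t$ be the image of $(t,1)$, for $t\le a+s$. Define $y_0,\dots,y_{b+s}$ in the same way for a window $Y$ holding $b$. We prove
$$x_i<y_j\quad\Longrightarrow\quad i<(2rj+3)s.\tag{2}$$

Since $W_2$ is connected and has $2r$ elements, there is a sequence of free elements
$$z_0=x_0,\quad z_1=O[0],\quad z_2=y_0,\quad\dots,\quad z_e=y_j,$$
with $e\le2rj+2$, in which consecutive terms are equal or incomparable.

Suppose that $(e+1)s\le i$. We show by induction that $z_p<x_{(p+1)s}$ for $p\le e$. For $p=0$, this is $x_0<x_s$. If it holds for $p<e$, then $x_{(p+1)s}<z_{p+1}$ is impossible, since it would give $z_p<z_{p+1}$. Applying (1) to the window starting at block $(p+1)s\le a$ gives $z_{p+1}<x_{(p+2)s}$.

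It follows that $x_i<y_j<x_{(e+1)s}$. This is impossible in a strip when $(e+1)s\le i$, so (2) holds.

If $X[0]=x_a<y_b=Y[0]$, then (2) gives $a+1\le(2rb+3)s\le L(b+1)$. If $y_b<x_{a+s}=X[s]$, then (2), with the roles exchanged, gives
$$b+1\le(2r(a+s)+3)s\le L(a+1).$$
This proves (R2). ∎

## 5 Dichotomy results

The upper and lower bounds meet in the following families.

**Theorem 3.** *Let $\mathcal K$ be a class satisfying one of these conditions:*

- *(a) it has width at most two;*
- *(b) it consists of semiorders;*
- *(c) it has bounded width and omits some $C_k+C_k$;*
- *(d) it is closed under refinement and is not the class of all finite posets;*
- *(e) it is the class of all finite posets omitting one finite poset $P$ that has an isolated element.*

*If $\mathcal K$ contains every $Z_n$, then $\mathsf{QA}_{\mathcal K}$ is strongly undecidable. Otherwise, $\mathsf{QA}_{\mathcal K}$ for $\mathsf{BaseCovGNF}$ constraints and base-covered UCQs is in 2EXPTIME, with coNP data complexity.*

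*Proof.* Cases (a)–(c) follow from Theorem 1 and Corollary 1.

In case (d), $\mathcal K$ has bounded width, because every poset refines an antichain. Corollary 1 gives the lower bound. If $\mathcal K$ omits $Z_n$, it also omits $C_n+C_n$, since $Z_{2n}$ refines that poset. Theorem 1 then applies.

In case (e), suppose first that $\mathcal K$ omits some $Z_n$, so that $P$ embeds in it. Then $\mathrm{Inc}(P)$ is a disjoint union of paths and has a vertex adjacent to all others. Hence $P$ is $Z_1$, $Z_2$ or $Z_3$. Each of these embeds in both $C_2+C_2$ and $C_3+C_1$, so we are in case (b).

Now suppose that $\mathcal K$ contains every $Z_n$. If $P$ is an antichain, use Corollary 1. Otherwise $|P|\ge4$, since the only smaller possibility is $C_2+C_1=Z_3$. Write $P=P'+A_m$, where $m\ge1$ and $P'$ has no isolated element.

List the components of $\mathrm{Inc}(P')$ in increasing order as $D_1,\dots,D_q$. Form the linear sum of $D_1,\{c_1\},\dots,D_q,\{c_q\}$, repeated $\omega$ times, where the $c_i$ are new elements. Fix a periodic linear extension, and make each copy of each $c_i$ incomparable with its two neighbours in this extension. We have deleted only covering pairs, so the result $W$ is a poset. With one period as a block, $W$ is a strip, and $W_1+A_m$ contains $P$.

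In $\mathrm{Inc}(W)$, the new elements and the elements of singleton components have degree at most two. Any other element had degree at most $|P'|-2$ and gains at most one neighbour. Thus all degrees are at most $|P|-2$. But $\mathrm{Inc}(P)$ has a vertex of degree $|P|-1$. So $W$ omits $P$, and Theorem 2 applies. ∎

The criterion is easy to test from a finite list of forbidden suborders. By Lemma 1, a finite poset embeds in some $Z_n$ exactly when its incomparability graph is a disjoint union of paths. A class in Theorem 3 therefore has decidable base-covered QA exactly when one of its forbidden suborders has this form.

**Width three.** In case (a), two cannot be replaced by three.

**Theorem 4.** *There is a class $\mathcal K$ of width three that omits $Z_{19}$ and for which $\mathsf{QA}_{\mathcal K}$ is strongly undecidable.*

*Proof.* Let $W$ consist of three increasing chains $(\alpha_t)$, $(\beta_t)$ and $(\gamma_t)$, indexed by $\mathbb N$. The only comparisons between chains are
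$$\alpha_i<\beta_j\iff i<j,\qquad \beta_i<\gamma_j\iff i<j,\qquad \alpha_i<\gamma_j\iff i\le j+1.$$
This is a periodic poset of width three, with blocks $(\alpha_t,\beta_t,\gamma_t)$. Let $\mathcal K$ be the class of its finite suborders. Give the three chains *ranks* $0,1,2$. Rank never decreases along $<$, and incomparable elements have different ranks.

In a copy of $Z_{19}$, the elements $i$ and $i+6$ would have equal rank for some $i\in\{0,6,12\}$. The incomparable elements $i+2$ and $i+3$ lie between them and would share that rank. So $\mathcal K$ omits $Z_{19}$.

We show that $(W,0,5,5)$ is a ruler. Each instance of (R1) or (R2) involves finitely many windows, so we may assume that they lie in $W$.

Every window preserves ranks. To see this, consider the antichains $(\alpha_2,\beta_0,\gamma_0)$ and $(\alpha_5,\beta_3,\gamma_3)$. Each image uses all three ranks. The first is coordinatewise below the second, so corresponding ranks agree. The comparisons $\alpha_2<\beta_3$ and $\beta_0<\gamma_3$ force them to be $0,1,2$, in that order. Every $\alpha_t\le\alpha_5$ is then sent to rank $0$, and every $\gamma_t\ge\gamma_0$ to rank $2$. Each $\beta_t$ is incomparable with $\alpha_t$ and $\gamma_t$, so it is sent to rank $1$.

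Write the images as $\alpha_{f(t)},\beta_{g(t)},\gamma_{h(t)}$. For $t<5$, the relations $\alpha_{t+1}<\gamma_t$, $\beta_t\not<\gamma_t$ and $\alpha_t\not<\beta_t$ give
$$f(t+1)\le h(t)+1\le g(t)+1\le f(t)+1.$$
Since $f$ is increasing, $f(t+1)=f(t)+1$. This proves (R1). If $O[0]=\alpha_m$, a window holding $a$ has $X[0]=\alpha_{m+a}$ and $X[5]=\alpha_{m+a+5}$. This proves (R2) with $L=5$. Proposition 2 finishes the proof. ∎

## 6 Conclusion

Base-coveredness makes QA decidable over linear orders, but allowing width two already destroys decidability, even for inclusion dependencies. Among the classes closed under refinement, the decidable cases are exactly the class of all posets and the classes omitting some $Z_n$. Omitting some $Z_n$ is also the exact condition for classes of width at most two and for classes of semiorders.

A classification of all classes of bounded width remains open, and Theorem 4 shows that it needs further obstructions. So does a classification for an arbitrary single forbidden suborder. Our upper bounds concern unrestricted entailment only.

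## A Reduction to linear orders (Proof of Proposition 1)

Let $\mathcal K$ be the union of the ages of finitely many templates. A poset is a $\mathcal K$-order iff it embeds in $U(\mathbb L)$ for one of these templates and some linear order $\mathbb L$.

For the backward implication, a finite part of $U(\mathbb L)$ uses finitely many coordinates, which embed in $\mathbb Q$. For the forward implication, one age must contain all the finite suborders. Otherwise we could take one failure for each template, and their union would lie outside $\mathcal K$. Compactness then supplies a choice of sorts and a linear preorder on coordinates for the whole poset.

It therefore suffices to search for a counterexample whose order embeds in some $U(\mathbb L)$, for one fixed template $U$.

**Definition of the reduction.** Let $\varphi$ be the conjunction of $\Sigma$, $\neg Q$, and the sentence saying that every element occurs in a fact. Order atoms occur positively in the last sentence, so $\varphi$ can be written in $\mathsf{BaseCovGNF}$.

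Let $d$ be the largest dimension of $U$. Given distinct tags $\bar c=(c_s)_{s\in S}$, encode $(s,\bar a)$ by the $(d+1)$-tuple $(c_s,\bar a,c_s,\dots,c_s)$. A positive equality formula $\mathrm{code}(\bar c,\bar x)$ says that $\bar x$ has this form.

Introduce a base relation $\mathrm{Par}(\bar c)$. For each base relation $R$, introduce $R^*$, with arguments $\bar c$ and one $(d+1)$-tuple per argument of $R$. Treat equality in the same way, using a base relation $\mathrm{Eq}^*$. Write each $\theta_{st}$ without negation, as is possible over linear orders. Translate formulas as follows:

- A base atom or equality becomes its starred version.
- The atom $x<y$ becomes $\bigvee_{s,t}(x_0=c_s\wedge y_0=c_t\wedge\theta_{st})$, with $\theta_{st}$ applied to the coordinates in $\bar x,\bar y$. If $x<y$ was covered by $\beta$, conjoin $\beta^*$ with each resulting order atom.
- The formula $\exists x\,\psi$ becomes $\exists\bar x\,(\mathrm{Eq}^*(\bar c,\bar x,\bar x)\wedge\psi^*)$.
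- Boolean connectives are retained. The translation of a negated sentence receives the guard $\mathrm{Par}(\bar c)$.

Let $\Sigma^*$ consist of the universal closures of
$$\mathrm{Par}(\bar c)\to\varphi^*,\qquad \mathrm{Eq}^*(\bar c,\bar x,\bar y)\to\bar x=\bar y\wedge\mathrm{code}(\bar c,\bar x).$$
Each translated guard contains $\bar c$ and all coordinates of the variables that it guarded. Polarities are preserved. Thus $\Sigma^*$ is in $\mathsf{BaseCovGNF}$, and it has polynomial size.

A *placement* is an injection
$$g:\mathrm{elems}(\mathcal F_0)\to U(\{1,\dots,d\cdot|\mathrm{elems}(\mathcal F_0)|\})$$
that makes the order facts of $\mathcal F_0$ true. Let $\mathcal F_0^g$ contain $\mathrm{Par}(\bar c)$ for fresh distinct tags, the order facts on these integers, the encoded base facts of $\mathcal F_0$, and $\mathrm{Eq}^*(\bar c,\bar x,\bar x)$ for every encoded element.

**Correctness of the reduction.** A counterexample inside $U(\mathbb L)$ determines a placement, by the relative order of the coordinates of its initial elements. Extend $\mathbb L$ with the tags and any unused integers of the placement. Encode all base facts and equalities, and let $\mathrm{Par}$ hold only of the tags. By induction on formulas, this gives a linearly ordered model of $\mathcal F_0^g\wedge\Sigma^*$.

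Conversely, take such a model, with order $\mathbb L$, and fix the tags from $\mathcal F_0^g$. The tuples satisfying $\mathrm{Eq}^*(\bar c,\bar x,\bar x)$ encode distinct elements of $U(\mathbb L)$. Give these elements the induced order, and read their base relations from the $R^*$. On these tuples $\mathrm{Eq}^*$ is equality, so the same induction shows that the decoded structure satisfies $\varphi$. It contains a copy of $\mathcal F_0$, and each element occurs in a fact. Its facts therefore form a counterexample.

Satisfiability over linear orders is the complement of $\mathsf{QAlin}$ for an atomic query over a fresh relation. There are exponentially many placements, each of polynomial size. Trying all of them gives the 2EXPTIME bound. Since $\Sigma^*$ does not depend on $\mathcal F_0$, guessing the template and placement gives the coNP data bound. ∎

## B Shallow classes (Proofs of Lemmas 2 and 3)

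### B.1 Proof of Lemma 2

An *ideal* is a nonempty, downward-closed, directed set. We use these standard facts about a well-quasi-order $X$ [Goubault-Larrecq et al., 2019, Sections 2 and 4.4]:

- Each downward-closed subset of $X$ is a finite union of ideals.
- The set $X^*$ is well-quasi-ordered by subsequence embedding (Higman's lemma).
- Each ideal of $X^*$ is a finite concatenation of factors $J\cup\{\varepsilon\}$ and $(J_1\cup\dots\cup J_m)^*$, where $J$ and the $J_j$ are ideals of $X$.

Let $d,\Gamma,\delta$ witness that $\mathcal K$ is shallow. Order $\Gamma$ by equality and $T_d$ by iterated subsequence embedding. Embeddings of trees preserve the types of pairs of leaves. Hence $\{t:\delta(t)\in\mathcal K\}$ is downward closed, and is a finite union of ideals.

For each ideal $I$ of $T_d$, we define a set $E_I$ of labelled leaves with addresses in $(\mathbb N\times\mathbb Q\times\mathbb N)^d$. Each coordinate is ordered lexicographically. At depth zero, $I=\{a\}$ and $E_I$ is one leaf labelled $a$. At positive depth, take the union of the following sets over the factors of $I$:

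- If factor $i$ is $J\cup\{\varepsilon\}$, prefix the addresses in $E_J$ by $(i,0,0)$.
- If factor $i$ is $(J_1\cup\dots\cup J_m)^*$, take a copy of $E_{J_j}$ with prefix $(i,q,j)$, for every $q\in\mathbb Q$ and $j\le m$.

By induction on depth, every nonempty finite subset of $E_I$ spells a tree in $I$. Conversely, the labelled leaves of any tree in $I$ map injectively into $E_I$ with types preserved: use increasing rationals for successive subtrees in a starred factor. Thus $\mathcal K$ consists exactly of the finite substructures of finitely many structures $\delta(E_I)$. In particular, these structures are posets.

Each $\delta(E_I)$ is $U(\mathbb Q)$ for a template $U$. The sort of a leaf records its label and its indices $i,j$ at every level. Its coordinates are the rationals chosen at starred factors. There are finitely many sorts, and the type of a pair is determined by its sorts and by comparisons between its coordinates. ∎

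### B.2 Proof of Lemma 3

It suffices to show that the connected members of a class form a shallow set. Indeed, we can place the trees of the components in order under a new root. The new decoder orders leaves in different subtrees from left to right.

By Lemma 1, a connected poset omitting $Z_n$ has an incomparability graph of diameter at most $n-2$.

**Width two.** This is an ordered version of the argument of Korpelainen and Lozin [2011]. Let $P$ be connected, choose a minimal element $v$, and let $V_i$ contain the elements at distance $i$ from $v$ in $\mathrm{Inc}(P)$. By Dilworth's theorem this graph is bipartite, so each $V_i$ is a chain.

We claim that for $x\in V_i$ and $y\in V_j$ with $i<j$, we have $y\not<x$, and hence $x<y$ if $j\ge i+2$. For $i=0$, use minimality. For $i>0$, choose a neighbour $x'\in V_{i-1}$ of $x$. By induction $x'<y$, so $y<x$ would give the contradiction $x'<x$.

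For $y\in V_{i+1}$, the elements of $V_i$ below $y$ form an initial segment, which grows with $y$. We can therefore insert the layers one at a time into a linear order $\prec$ that agrees with $<$ on each layer and satisfies
$$x\prec y\iff x<y\qquad(x\in V_i,\ y\in V_{i+1}).$$
List the elements in the order $\prec$, labelled by their layers. Then $x<y$ iff the label of $y$ exceeds that of $x$ by at least two, or exceeds it by zero or one and $x\prec y$. This is a fixed decoder on fewer than $n$ labels.

**Semiorders.** Let $f$ represent a connected semiorder. Multiply $f$ by a number slightly below one, so that it remains a representation and no difference equals one. A small perturbation makes the fractional parts distinct. After a translation, the diameter bound puts all values in $[0,n)$.

List the elements by fractional part, and label $x$ by $\lfloor f(x)\rfloor$. Then $x<y$ iff the label of $y$ exceeds that of $x$ by at least two, or by exactly one with $x$ listed first.

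**Bounded width, omitting $C_k+C_k$.** Galvin et al. [1982] proved that for every $N$ there is an $m$ such that any graph with a path on $m$ vertices has an induced path on $N$ vertices or a $K_{N,N}$ subgraph.

Let $w$ bound the width, and take $N=\max(n,wk)$. Lemma 1 excludes the induced path. Each side of a $K_{N,N}$ would contain a $k$-element chain by Dilworth's theorem, giving $C_k+C_k$. So our class is contained in the class $\mathcal S_m$ of finite posets whose incomparability graphs have no path on $m$ vertices, induced or otherwise.

We show that $\mathcal S_m$ is shallow by an induction in the style of Ding [1992]. The class $\mathcal S_1$ contains only the empty poset. Let $P\in\mathcal S_{m+1}$ be connected, and remove a longest path $v_1,\dots,v_j$, where $j\le m$. Two longest paths in a connected graph intersect, so the remainder belongs to $\mathcal S_m$.

Take a tree for the remainder and add leaves for the $v_i$. Extend every label by a list saying whether its element is below, above, equal to, or incomparable with each $v_i$. The decoder uses these lists for pairs involving a $v_i$, and the old decoder for other pairs. The alphabet and decoder depend only on $m$. ∎

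## C Counting with errors (Proof of Lemma 4)

Put $\lambda=2L$ and $c=\lambda^3$.

**Loops.** The macro "repeat $X$ times" resets an auxiliary counter $I$. While the test $I<X$ answers yes, it executes its body and increments $I$. The body must terminate and leave $I$ and $X$ unchanged.

Suppose that $X$ has value $a\ge\lambda$. A yes at $I=i$ requires $i+1\le L(a+1)$, so the loop stops after $j\le L(a+1)$ iterations. The final no requires $a+1\le L(j+1)$. Hence
$$a/\lambda\le j\le\lambda a.$$

**Squaring.** To *square $X$ into $Y$*, where $Y$ may be $X$, use an auxiliary counter $T$:

```
T := 0;  repeat X times { repeat X times { increment T } };
Y := 0;  repeat T times { increment Y }
```

If $a\ge\lambda^2$, the first line leaves $T$ between $a^2/\lambda^2\ge\lambda$ and $\lambda^2a^2$. The result in $Y$ therefore lies in $[a^2/c,\,ca^2]$.

Say that a value $a$ has *level* $i\ge0$ if
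$$c^{\,2^{i+1}+1}\le a\le c^{\,2^{i+2}-1}.$$
The preceding bounds show that squaring a value of level $i$ always gives one of level $i+1$. If $a$ has a lower level than $b$, then $b\ge c^2a$, so $b+1>L(a+1)$. Tests between values of different levels are thus always answered correctly.

**Simulation.** A register machine uses increments, zero tests, and decrements of nonzero registers [Minsky, 1967]. Represent each register $R$ by two counters $R^+,R^-$, maintaining
$$\mathrm{level}(R^+)-\mathrm{level}(R^-)=2R.$$
To increment $R$, square $R^+$ twice. To decrement it, square $R^-$ twice.

To test $R$, square $R^-$ into a scratch counter $S$ and test $S<R^+$. The level of $S$ is above that of $R^+$ if $R=0$, and below it otherwise. So the answer is yes exactly when $R>0$.

On input $n$, start the plus counter of the input register at $c^{\,2^{2n+1}+1}$, which has level $2n$. Start all other register counters at $c^3$, which has level zero, and the auxiliary counters at zero. Every macro terminates and simulates its instruction correctly on every $L$-run. ∎

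## D From rulers to constraints (Proof of Proposition 2)

Let $(W,k,s,L)$ be a ruler for $\mathcal K$. Fix a register machine $M$ whose accepted and rejected inputs are recursively inseparable. Take the program from Lemma 4, with $m$ counters and initial location $q_0$.

In $W+A_k$, let $\bar h$ enumerate $A_k$, and let $S_a$ be the *standard window* on blocks $a,\dots,a+s$. With origin $S_0$, it holds $a$.

### D.1 Covered guarded TGDs

**Definition of the reduction.** We use base relations $N$, $D$, $\mathrm{Win}$, a relation $\mathrm{Conf}_q$ for each location, and a nullary relation $\mathrm{Goal}$, which is the query. The first rules are
$$N(x,y)\wedge x<y\to\mathrm{Goal},\qquad D(x,x)\to\mathrm{Goal}.$$

The arguments of $\mathrm{Win}(\bar h,X)$ are indexed by $W_{s+1}+A_k$. For each ordered pair $x,y$ of distinct argument variables, this atom implies $D(x,y)$. It also implies $x<y$ if their indices are so ordered, and $N(x,y)$ otherwise. In a model without $\mathrm{Goal}$, every $\mathrm{Win}$-fact therefore describes a window.

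For each location $q$, add rules with body atom $\mathrm{Conf}_q(\bar h,o,X_1,\dots,X_m)$, according to its instruction. Arguments not mentioned below are copied to the head.

- **Reset counter $i$ and go to $q'$.** Assert a $\mathrm{Conf}_{q'}$-atom with an existentially quantified tuple $X'$ in place of $X_i$. Also assert $\mathrm{Win}(\bar h,X')$, $N(o,X'[0])$ and $N(X'[0],o)$.
- **Increment counter $i$ and go to $q'$.** Form $X'$ by dropping the first block of $X_i$ and appending an existentially quantified block. Assert the corresponding $\mathrm{Conf}_{q'}$-atom and $\mathrm{Win}(\bar h,X')$.
- **Test counter $i$ against counter $j$.** Use two rules. With $X_i[0]<X_j[0]$ added to the body, move to the yes location. With $X_j[0]<X_i[s]$ added, move to the no location.
- **Accept.** Assert $\mathrm{Goal}$.

Rejection has no rule. These are all covered guarded TGDs.

For $\bar a(n)=(a_1,\dots,a_m)$, the initial set $\mathcal F_n$ consists of $\mathrm{Win}(\bar h,S_a)$ for $a\le\max_i a_i$, together with
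$$\mathrm{Conf}_{q_0}(\bar h,S_0[0],S_{a_1},\dots,S_{a_m}).$$

**If $M$ accepts $n$.** Suppose that there is a counterexample over a $\mathcal K$-order. With origin $S_0$, its initial configuration fact has windows holding $\bar a(n)$. We follow the rules to build a maximal $L$-run, maintaining a configuration fact whose windows hold the current values.

Resets and increments preserve this invariant by definition. At a test, one of the two rules applies by (R1), and its answer is allowed by (R2). By Lemma 4 the run accepts. This forces $\mathrm{Goal}$, a contradiction.

**If $M$ rejects $n$.** All $L$-runs from $\bar a(n)$ terminate, and none accepts. By König's lemma, finitely many configurations are reachable. Let $b$ bound their counter values.

Use the order $W_{b+s+1}+A_k$. Interpret $N$ as the complement of $<$, and $D$ as inequality. Include the standard windows $S_0,\dots,S_b$ and the standard encodings of all reachable configurations.

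The reset and increment rules have standard witnesses. If the body of a test rule holds, (R2) says that its answer is allowed, so its target is reachable. All rules are therefore satisfied without $\mathrm{Goal}$. This is a finite counterexample.

A decision procedure for either version of entailment would now separate the accepted inputs from the rejected inputs. Both versions are undecidable.

### D.2 Inclusion dependencies and one CQ

We adapt the distinction between genuine facts and pseudo-facts in the hardness proofs of Amarilli et al. Both outcomes of each test are generated, and a flag marks the configurations that matter. The query is the base-covered CQ
$$Q=\exists z\,x_1y_1x_2y_2x_3y_3\ \Big(\mathrm{Bad}(z,z,x_1,y_1,x_2,y_2,x_3,y_3)\wedge\bigwedge_{i=1}^3x_i<y_i\Big).$$

**Definition of the reduction.** Put $u=S_0[0]$ and $v=S_0[s]$. By (R1) with $X=Y$, we have $u<v$.

Give $N$, $D$, $\mathrm{Win}$ and each $\mathrm{Conf}_q$ eight extra arguments
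$$\bar e=(z_1,z_2,u_1,v_1,u_2,v_2,u_3,v_3),$$
which the rules pass on unchanged. In the initial facts, their values are $(u,u,u,v,u,v,u,v)$. Give $\mathrm{Conf}_q$ one more argument, its *flag* $f$, with initial value $v$.

Replace the rules for $\mathrm{Goal}$ by
$$\begin{aligned}
N(\bar e,x,y)&\to\mathrm{Bad}(z_1,z_2,u_1,v_1,x,y,u_3,v_3),\\
D(\bar e,x,y)&\to\mathrm{Bad}(x,y,u_1,v_1,u_2,v_2,u_3,v_3),\\
\mathrm{Conf}_q(\bar e,\dots,f)&\to\mathrm{Bad}(z_1,z_2,u_1,f,u_2,v_2,u_3,v_3)\quad\text{for accepting }q.
\end{aligned}$$

In each transition rule, delete the comparison $x<y$ from the body. If there is none, let $(x,y)$ stand for $(u_2,v_2)$. Introduce an existentially quantified tuple $Y$, use $Y[0]$ as the new flag, and add to the head
$$\mathrm{Win}(\bar e,\bar h,Y)\wedge\mathrm{Bad}(z_1,z_2,u_1,f,x,y,Y[0],v_3).\tag{3}$$

Each body is now one base atom. No atom in a rule repeats a variable, since tests use distinct counters. To obtain $\mathsf{BaseID}$s, let each body imply a fresh base atom listing the variables of its head once. Let that atom imply each head atom separately.

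**If $M$ accepts $n$.** Suppose that there is a counterexample, and consider its facts with the initial value of $\bar e$. Failure of $Q$ ensures that $N$ implies $\not<$ and that $D$ implies inequality. So $\mathrm{Win}$-facts again describe windows.

Build a run as in D.1, maintaining in addition that the current flag satisfies $u<f$. At each step, choose a rule whose deleted comparison is true. Failure of $Q$ on (3) gives $Y[0]\not<v$. Applying (R1) to $S_0$ and $Y$ then gives $u<Y[0]$, preserving the invariant. At acceptance, the required $\mathrm{Bad}$-fact matches $Q$, a contradiction.

**If $M$ rejects $n$.** Use the order $W+A_k$, with the initial value of $\bar e$ throughout. Interpret $N$ and $D$ as before, and include all standard windows. Include the standard encoding of every configuration, with flag $v$ if it is reachable by an $L$-run from the initial configuration, and flag $u$ otherwise.

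For each transition rule, choose its standard successor as the witness. Take $Y=S_s$ if that successor has flag $v$, and $Y=S_0$ otherwise. Include exactly the auxiliary facts and $\mathrm{Bad}$-facts required by the rules and these choices.

The $\mathrm{Bad}$-facts arising from $N$ and $D$ do not match $Q$. Neither do those arising from accepting configurations, which are unreachable and have flag $u$. Finally, suppose that the first two comparisons of a fact in (3) hold. Its source configuration is then reachable. So is its successor, using (R2) in the case of a test. Hence $Y[0]=v$, and the third comparison fails.

This gives a counterexample, and recursive inseparability proves undecidability for the fixed $\mathsf{BaseID}$s and the fixed query $Q$. ∎
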